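# The Exact Region of Peak-Age Violation Guarantees for Periodic Multi-Source Systems with FCFS Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sources that share a channel may differ both in the age of information (AoI) they tolerate and in how rarely this limit may be exceeded. We determine which such requirements can be met together. In our model, $n$ periodic sources form a fixed number of groups, periods and thresholds grow linearly with $n$, and transmission times are i.i.d. and light-tailed. Each group asks that its peak-age violation probability decay with $n$ at its own exponential rate. For first come first serve (FCFS) queues, we give an explicit condition that is necessary and sufficient over all causal schedulers, and a policy that attains it. The condition is also exact for single packet queues when every threshold is below twice the period. In both cases, evenly staggered sampling is optimal and the feasible thresholds then form a contrapolymatroid, up to an affine change of variables. With FCFS queues, earliest deadline first and largest weighted delay first can lose an unbounded factor in decay rate. Finally, for exponential or geometric transmission times, periodic sampling with suitable periods attains at least one sixth of the decay rates of any adaptive sampling and scheduling scheme.

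## I. Introduction

Monitoring and control applications in the Internet of Things act on the most recent status they have received. The age of information (AoI) [1] is the time since that status was sampled. A requirement on freshness usually consists of an age threshold and a probability with which it may be exceeded. Both depend on the application, so a base station that serves several applications must decide whether their requirements are compatible.

For a single periodic source, the age violation probability was bounded in [2], [3]. For multiple sources, scheduling has mostly been optimized for the average age [4], [5]. Soft age deadlines were treated in [6] for sources that always have a fresh packet.

The work closest to ours is that of Lin, Huang, and Hsu [7], [8]. They let periods and thresholds grow with the number of sources, and bounded the decay rate of the peak-age violation probability under a generalized round-robin (GRR) policy. They considered infinite packet queueing (IPQ) with FCFS and single packet queueing (SPQ). A later paper [9] notes that GRR cannot meet all requirements, and derives sufficient conditions for a randomized policy with a common period. These results concern particular policies and leave open what the best policy can guarantee.

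Related questions have been studied for delay. With deterministic service, deadlines are feasible exactly when the demand in each interval fits in that interval, and earliest deadline first (EDF) is optimal [10], [11]. Statistical versions of this test give sufficient conditions for particular schedulers [12]. Feasible delivery ratios are known for flows with a common frame and deadline [13]. Stolyar and Ramanan [14] proved that largest weighted delay first (LWDF) maximizes the smallest weighted decay rate of the delay tails. This is a scalar criterion, whereas we seek the whole region of simultaneous guarantees.

We work in the model of [8], with i.i.d. light-tailed transmission times, and additionally allow arbitrary sampling phases. The contributions are as follows.

1. We give an explicit necessary and sufficient condition for thresholds and decay rates to be achievable by a causal policy (Theorem 2). It is exact for the IPQ, and for the SPQ when each threshold is below twice the period. For the SPQ with larger thresholds, we prove only sufficiency.

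2. We propose the maximum-relief (MR) policy, which achieves every point satisfying the condition (Theorem 1). It rests on the observation that the service available to a set of packets with different deadlines and reliability targets is a submodular function of the set.

3. In the same cases, staggered phases are optimal and the condition has a closed form (Theorem 3). It follows that under the IPQ, static priority, EDF, and LWDF can lose an unbounded factor, however they are tuned (Corollary 2).

4. For a class of transmission times containing the exponential and geometric distributions, no adaptive rule for sampling, discarding, and scheduling improves on well-chosen periodic sampling by more than a factor of six in the decay rates. With one group it gives no improvement (Theorem 4).

Several ingredients come from earlier work. Giving up on less critical traffic when the server degrades is the principle of mixed-criticality scheduling [15], [16]. Comparing a Lyapunov function with the large-deviation cost is the method of [17]. The function $R$ below is an effective capacity [18], and splitting a freshness bound into a period and a deadline appears in [19].

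Section II states the problem, and Section III determines the achievable region. Sections IV and V treat staggered and adaptive sampling. Section VI gives a numerical example, and Section VII concludes.

### A. Notation

We write $x^+=\max\{x,0\}$ and $[\eta]=\{1,\dots,\eta\}$. For a vector $r$ and an index set $\mathcal G$, we write $r(\mathcal G)=\sum_{g\in\mathcal G}r_g$. Logarithms are natural.

## II. System Model and Problem Formulation

### A. Network model

A base station (BS) serves $n$ sources divided into a fixed number $\eta$ of groups. Group $g$ has $n_g$ sources, with $n_g/n\to\alpha_g>0$. Packet $k\ge1$ of source $(g,i)$ is generated and reaches the BS at time
$$S_{g,i}(k)=n\big(\phi_{g,i}+(k-1)p_g\big),\qquad \phi_{g,i}\in[0,p_g).$$
The destination initially holds packet $0$, whose time stamp is given by the same formula. Put $\rho_g=\alpha_g/p_g$.

The phases are known to the BS. Their empirical distribution function in group $g$ converges uniformly to that of a probability measure $\nu_g$ on $[0,p_g)$. Define
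$$a_g(s,t)=\alpha_g\sum_{k\ge0}\nu_g\big([s-kp_g,\,t-kp_g]\big),$$
which is zero for $t<s$. Group $g$ then has $na_g(s,t)+o(n)$ arrivals in $[ns,nt]$, uniformly when $t-s$ is bounded. Sampling is *synchronous* if all phases are zero, as in [8]. It is *staggered* if every $\nu_g$ is uniform, so that $a_g(s,t)=\rho_g(t-s)^+$ for $s\ge0$.

Under the IPQ, all packets of a source are kept and are sent in order. Under the SPQ, a new packet replaces any waiting packet of its source.

The BS sends one packet at a time, without interruption. Transmission times are i.i.d. copies of a positive, non-constant random variable $V$. Let
$$\Lambda(\theta)=\log\mathbb E[e^{\theta V}],\qquad \Theta=\{\theta>0:\Lambda(\theta)<\infty\},\qquad \mu=1/\mathbb E[V],$$
and assume $\Theta\ne\emptyset$. A *causal policy* may use the whole past, randomize, and idle. Each transmission time is independent of everything known when that transmission starts.

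### B. Age of information and problem formulation

Let $\Delta_{g,i}(t)$ be the age at time $t$ of the freshest delivered packet of source $(g,i)$. Let $D_{g,i}(k)$ be the first time at which a packet of this source with index at least $k$ is delivered. The peak age is
$$A_{g,i}(k)=D_{g,i}(k)-S_{g,i}(k-1).$$
For the IPQ, this is the definition in [8]. For the SPQ, we index generated packets, whereas [8] indexes delivered ones. This matters when optimizing over policies, since an arbitrarily long outage would otherwise count as one violation.

Group $g$ has a threshold $x_g\ge p_g$ and a target decay rate $E_g>0$. Thresholds below $p_g$ are always violated. We put $w_g=x_g-p_g$ and number the groups so that
$$0=E_0<E_1\le\dots\le E_\eta .$$

**Definition 1 (Achievability).** The pair $(x,E)$ is *achievable* if, for every $\delta>0$ and all sufficiently large $n$, some causal policy satisfies
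$$\Pr\big(A_{g,i}(k)\ge n(x_g+\delta)\big)\le e^{-n(E_g-\delta)}\qquad\text{for all }g,i,k .$$

## III. Achievable Region under the IPQ and the SPQ

We first state the condition that describes the region. We then introduce the MR policy, analyze its ages, and prove the converse.

### A. Guaranteed service and the demand condition

For $t,c,r\ge0$, define
$$N(t,c)=\sup_{\theta\in\Theta}\frac{(\theta t-c)^+}{\Lambda(\theta)},\qquad R(\theta)=\frac{\theta}{\Lambda(\theta)},\qquad f(r)=\inf\Big\{\frac r\theta:\theta\in\Theta,\ R(\theta)\ge r\Big\},$$
with $\inf\emptyset=\infty$. Roughly, a busy BS completes at least $nN(t,c)$ transmissions in time $nt$, except with probability $e^{-nc}$.

**Lemma 1.**

(i) There is a measure $M$ on $[0,\infty)$ of total mass $\mu$ such that
$$N(t,c)=\int(t-\beta c)^+\,M(d\beta).\tag{1}$$
In particular, $N$ is continuous, nondecreasing in $t$, and nonincreasing in $c$.

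(ii) The value $f(r)$ is finite if and only if $r<\mu$. If $r<\mu$ or $c>0$, then
$$\sup_{t\ge0}\{rt-N(t,c)\}=c\,f(r).\tag{2}$$
In particular, $f$ is convex and nondecreasing, and $f(r)\to\infty$ as $r\uparrow\mu$.

*Proof.* See Appendix A. ∎

The *demand condition* is that, for all $0\le\tau_0\le\tau_1\le\dots\le\tau_\eta$,
$$\boxed{\ \sum_{g=1}^{\eta}a_g(\tau_0,\tau_g-w_g)\ \le\ \sum_{g=1}^{\eta}N\big(\tau_g-\tau_{g-1},\,E_g-E_{g-1}\big).\ }\tag{3}$$

To interpret (3), let the channel slow down in stages, where stage $g$ ends at time $n\tau_g$ and has probability about $e^{-n(E_g-E_{g-1})}$. Until $n\tau_g$, the history is too likely for group $g$ to be abandoned. The left side counts the packets that must therefore be delivered, and the right side counts the available transmissions.

Take $\tau_0=0$ and $\tau_1=\dots=\tau_\eta=\tau$ in (3). Since $a_g(0,\tau-w_g)\ge\rho_g(\tau-x_g)$, the quantity $\rho([\eta])\tau-N(\tau,E_1)$ is bounded above. By Lemma 1(ii), condition (3) thus implies
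$$\rho([\eta])<\mu.\tag{4}$$

### B. Proposed MR policy

In the description and analysis of the policy, time is measured in units of $n$. Fix $\delta>0$ and $T>0$, and put $K=\lceil\sqrt n\rceil$ and $\kappa=K/n$.

For each integer $l\ge0$, the packets of one group that arrive in $((l-1)\delta,l\delta]$ form a *batch*. Batch $j$ has group $g_j$, release time $s_j=l\delta$, and deadline
$$d_j=s_j+w_{g_j}+2\delta .$$
The BS transmits only released packets, and does not idle while one is waiting. Each busy period is divided into *rounds* of $K$ transmissions, of which the last may be shorter.

The BS keeps a *cost* $c$, which is set to zero when a busy period starts. After a round of duration $u$, the cost becomes
$$c'=c+\sup_{\theta\in\Theta\cup\{0\}}\{\theta u-\kappa\Lambda(\theta)\}.$$
By the definition of $N$,
$$N(u,c'-c)\le\kappa.\tag{5}$$

Consider a round that starts at time $t$ with cost $c$, in a busy period that started at $s$. Batch $j$ is *live* if $s_j\in[s,s+T]$, it has unsent packets, and $E_{g_j}>c$. A live batch need not be released yet. Its weight is
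$$q_j=\frac{\text{number of unsent packets of }j}{n}+(\eta+1)\kappa .$$
For a set $\mathcal S$ of live batches, define its *available service* and its *overload* by
$$U(\mathcal S;t,c)=\int\max_{j\in\mathcal S}\big(d_j-t-\beta(E_{g_j}-c)\big)^+M(d\beta),\qquad F(\mathcal S)=q(\mathcal S)-U(\mathcal S;t,c),\tag{6}$$
with $U(\emptyset;t,c)=0$. Let $\omega$ be the maximum of $F$. Let $\omega_g$ be its maximum over sets that contain no batch of group $g$.

**Definition 2 (Maximum-relief policy).** At the start of a round, among the groups with a released live batch, choose a group $g^*$ that maximizes the relief $\omega-\omega_g$. Serve the oldest unfinished batch of $g^*$ in order of arrival. If this batch is exhausted, or no such group exists, fill the round with the oldest released packets.

The number of live batches is at most $\eta(T/\delta+1)$. Hence the size of the optimization solved in each round does not depend on $n$.

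**Remark 1.** The policy sends each source's packets in order, so it is valid for the IPQ. Under the SPQ, the BS follows the same schedule. When packet $k$ of a source is called, the BS sends the stored packet, whose index is at least $k$. If none is stored, such a packet has already been delivered, and the BS pauses for an independently generated copy of $V$. No $D_{g,i}(k)$ increases, so it suffices to analyze the IPQ.

### C. Age analysis under the MR policy

**Lemma 2.** For finite sets of pairs $(g_j,d_j)$ with $E_{g_j}>c\ge0$, the function $U$ in (6) has the following properties.

(i) It is submodular in $\mathcal S$ and nondecreasing in $c$.

(ii) If $u\ge0$ and $c\le c'<\min_{j\in\mathcal S}E_{g_j}$, then
$$U(\mathcal S;t,c)-U(\mathcal S;t+u,c')\le N(u,c'-c).$$

(iii) There are $t=\tau_0\le\dots\le\tau_\eta$ with $\tau_{g_j}\ge d_j$ for all $j\in\mathcal S$ and
$$\sum_gN(\tau_g-\tau_{g-1},E_g-E_{g-1})\le U(\mathcal S;t,0).$$

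*Proof.* (i) Fix $\beta$. The integrand for $\mathcal S\cup\mathcal S'$ is the larger of those for $\mathcal S$ and $\mathcal S'$. The integrand for $\mathcal S\cap\mathcal S'$ is at most the smaller. Monotonicity in $c$ is clear.

(ii) Each expression $d_j-t-\beta(E_{g_j}-c)$ decreases by $u-\beta(c'-c)$. The integrand therefore decreases by at most $(u-\beta(c'-c))^+$. Now apply (1).

(iii) We may assume $\mathcal S\neq\emptyset$. Let
$$m(\beta)=\max_{j\in\mathcal S}(d_j-t-\beta E_{g_j})^+,\qquad \psi(y)=\inf_{\beta\ge0}\{m(\beta)+\beta y\}.$$
The function $\psi$ is concave and nondecreasing on $[0,\infty)$, with $\psi(0)=0$ and $\psi(E_{g_j})\ge d_j-t$. Take $\tau_g=t+\psi(E_g)$. By concavity, the increments of $\psi(y)-\beta y$ along $E_0,\dots,E_\eta$ are first nonnegative and then nonpositive. Hence
$$\sum_g\big(\tau_g-\tau_{g-1}-\beta(E_g-E_{g-1})\big)^+=\max_{0\le g\le\eta}\{\psi(E_g)-\beta E_g\}\le m(\beta).$$
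Integrating against $M$ proves the claim. ∎

Part (iii) links the demand condition to the overload.

**Lemma 3.** Assume (3). For all sufficiently large $n$, the following holds at the start $t$ of every round. If $\mathcal S$ is a set of live batches with $s_j\ge t$ for all $j\in\mathcal S$, then $F(\mathcal S)\le0$.

*Proof.* See Appendix B. ∎

The next lemma is the main step. It holds on every sample path.

**Lemma 4.** Assume (3), and let $n$ be as in Lemma 3. Under the MR policy, $\omega\le\eta\kappa$ at the start of every round. Moreover, suppose that a busy period lasts at most $T$ and ends with cost less than $E_g$. Then every batch of group $g$ served in it meets its deadline.

*Proof.* In the first round, Lemma 3 gives $\omega=0$. Suppose that $\omega\le\eta\kappa$ at the start of a round, and use primes for the start of the next. Let $\mathcal S$ be a set of batches that are live at the later time. They are also live at the earlier time. By Lemma 2(ii) and (5),
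$$F'(\mathcal S)\le q'(\mathcal S)-U(\mathcal S;t,c)+\kappa\le F(\mathcal S)+\kappa.\tag{7}$$

Let $\mathcal B$ be the set of groups with a released live batch at time $t$. If $\mathcal B$ is empty, then $\omega=0$ by Lemma 3, and (7) gives $\omega'\le\kappa$.

Otherwise, choose a set $\mathcal S_g$ attaining $\omega_g$ for each $g\in\mathcal B$. Since $F$ is supermodular and at most $\omega$, any two sets satisfy
$$\omega-F(\mathcal X\cap\mathcal Y)\le\big(\omega-F(\mathcal X)\big)+\big(\omega-F(\mathcal Y)\big).$$
The set $\bigcap_{g\in\mathcal B}\mathcal S_g$ contains no released batch, so its overload is at most zero by Lemma 3. Applying the last inequality repeatedly gives
$$\omega\le\sum_{g\in\mathcal B}(\omega-\omega_g)\le\eta\,(\omega-\omega_{g^*}).$$
Thus $\omega_{g^*}\le(1-1/\eta)\,\omega\le(\eta-1)\kappa$. We distinguish two cases.

*Case 1 ($\mathcal S$ has no batch of $g^*$).* By (7), $F'(\mathcal S)\le\omega_{g^*}+\kappa\le\eta\kappa$.

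*Case 2 ($\mathcal S$ has a batch of $g^*$).* Let $j^*$ be the batch served first in the round. It is live and has the earliest deadline among the live batches of its group. Adding it to $\mathcal S$ therefore leaves $U(\mathcal S;t,c)$ unchanged. We also have
$$q'(\mathcal S)\le q(\mathcal S\cup\{j^*\})-\kappa .$$
Indeed, if $j^*\in\mathcal S$, then $j^*$ is unfinished and received all $K$ transmissions. If $j^*\notin\mathcal S$, the inequality follows from $q_{j^*}\ge\kappa$. Now (7) gives $F'(\mathcal S)\le F(\mathcal S\cup\{j^*\})\le\eta\kappa$.

This completes the induction. For the second claim, let batch $j$ of group $g$ be completed in a round that runs from $(t,c)$ to $(t+u,c')$, with $c'<E_g$. The batch is live at $t$. Since $q_j>(\eta+1)\kappa$ and $F(\{j\})\le\eta\kappa$,
$$N\big((d_j-t)^+,E_g-c\big)=U(\{j\};t,c)>\kappa\ge N(u,c'-c)\ge N(u,E_g-c).$$
It follows that $t+u<d_j$. ∎

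### D. Age violation probability analysis

By Lemma 4, a violation requires a long busy period or a large cost. Both are rare.

**Theorem 1.** Assume (3), fix $\delta>0$, and let $T$ be a sufficiently large constant. Under either queueing discipline, the MR policy satisfies
$$\Pr\big(A_{g,i}(k)\ge n(x_g+3\delta)\big)\le\exp\{-nE_g+O(\sqrt n\log n)\},$$
uniformly in $g$, $i$, and $k$.

*Proof.* See Appendix C. ∎

For the converse, we construct the staged slowdown described after (3).

**Lemma 5.** Fix $t_1,\dots,t_\eta\ge0$ and $y>\sum_gN(t_g,E_g-E_{g-1})$. There are $\epsilon>0$ and $n_0$ with the following property. Take any $n\ge n_0$, any causal rule for starting transmissions, and any $\tau_0\ge0$. Put $\tau_g=\tau_0+t_1+\dots+t_g$. The system can then be constructed together with an event $G$ of positive probability such that:

(i) $G$ is independent of the history up to time $n\tau_0$;

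(ii) on $G$, at most $ny$ packets are delivered in $(n\tau_0,n\tau_\eta]$;

(iii) for $g\in[\eta]$, every event $H$ determined by the history up to $n\tau_g$ satisfies $\Pr(H\mid G)\le e^{n(E_g-\epsilon)}\Pr(H)$.

*Proof.* See Appendix D. ∎

**Theorem 2 (Achievable region).** Under the IPQ, $(x,E)$ is achievable if and only if (3) holds. Under the SPQ, (3) is always sufficient, and it is necessary if $x_g<2p_g$ for all $g$.

*Proof.* Sufficiency follows from Theorem 1. For necessity, suppose that (3) fails at $\tau_0,\dots,\tau_\eta$. By continuity of $N$, there are $\gamma>0$ and $y$ such that
$$N(\tau_1+\gamma-\tau_0,E_1)+\sum_{g\ge2}N(\tau_g-\tau_{g-1},E_g-E_{g-1})<y<\sum_ga_g(\tau_0,\tau_g-w_g).$$
Apply Lemma 5 to the times $\tau_0,\tau_1+\gamma,\dots,\tau_\eta+\gamma$. Take a policy satisfying Definition 1 with $\delta<\min\{\gamma,\epsilon\}$. For the SPQ, also require $x_g+\delta<2p_g$ for all $g$.

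Consider a packet $(g,i,k)$ that arrives in $[n\tau_0,n(\tau_g-w_g)]$. The event $A_{g,i}(k)\ge n(x_g+\delta)$ is determined by time $n(\tau_g+\gamma)$. Its probability given $G$ is therefore at most $e^{-n(\epsilon-\delta)}$. There are $O(n)$ such packets. Hence, given $G$, with probability tending to one none of them has a violation.

In that case each of these packets is itself delivered in $(n\tau_0,n(\tau_\eta+\gamma)]$. For the IPQ, this follows from FCFS. For the SPQ, it follows from $D_{g,i}(k)<S_{g,i}(k+1)$. For large $n$ there are more than $ny$ such packets, which contradicts Lemma 5(ii). ∎

For synchronous sampling, $a_g(s,s+u)\le a_g(0,u)$, so only $\tau_0=0$ has to be checked. This gives the region for the arrival model of [8].

**Corollary 1.** Consider synchronous sampling under the IPQ, or under the SPQ with $x_g<2p_g$ for all $g$. Then $(x,E)$ is achievable if and only if, for all $0=\tau_0\le\dots\le\tau_\eta$,
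$$\sum_g\alpha_g\Big(\Big\lfloor\frac{\tau_g-x_g}{p_g}\Big\rfloor+2\Big)^+\le\sum_gN(\tau_g-\tau_{g-1},E_g-E_{g-1}).$$

## IV. Achievable Region under Staggered Sampling

### A. A closed form

For $\mathcal G\subseteq[\eta]$ and $c\ge0$, let $\mathcal G_c=\{g\in\mathcal G:E_g>c\}$.

**Lemma 6.** Let $r_g>0$ and $B_g\ge0$ for $g\in[\eta]$. The inequality
$$\sum_g(r_g\tau_g-B_g)^+\le\sum_gN(\tau_g-\tau_{g-1},E_g-E_{g-1})$$
holds for all $0=\tau_0\le\dots\le\tau_\eta$ if and only if $B(\mathcal G)\ge\int_0^\infty f(r(\mathcal G_c))\,dc$ for all $\mathcal G\subseteq[\eta]$.

*Proof.* Put $t_h=\tau_h-\tau_{h-1}$. The first condition says that, for every $\mathcal G$ and all $t_1,\dots,t_\eta\ge0$,
$$\sum_h\Big[r\big(\mathcal G\cap\{h,\dots,\eta\}\big)\,t_h-N(t_h,E_h-E_{h-1})\Big]\le B(\mathcal G).$$
By Lemma 1(ii), both conditions fail for $\mathcal G=[\eta]$ unless $r([\eta])<\mu$. If $r([\eta])<\mu$, maximize over each $t_h$ using (2). The result is $\sum_h(E_h-E_{h-1})f\big(r(\mathcal G\cap\{h,\dots,\eta\})\big)$, which equals the integral. ∎

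**Theorem 3.** Consider the IPQ, or the SPQ with $x_g<2p_g$ for all $g$. For given periods, the following are equivalent.

(a) The pair $(x,E)$ is achievable for some phase distributions $\nu_1,\dots,\nu_\eta$.

(b) The pair $(x,E)$ is achievable with staggered sampling.

(c) For every $\mathcal G\subseteq[\eta]$,
$$\sum_{g\in\mathcal G}\rho_gw_g\ \ge\ \int_0^\infty f\big(\rho(\mathcal G_c)\big)\,dc.\tag{8}$$

*Proof.* For staggered sampling, Lemma 6 with $r_g=\rho_g$ and $B_g=\rho_gw_g$ shows that (3) is equivalent to (8). So (b) and (c) are equivalent by Theorem 2. Clearly (b) implies (a).

Now assume (a). Fix the differences $\tau_g-\tau_0$, and average (3) over $\tau_0\in[0,L]$. For every $\nu_g$, the average of $a_g(\tau_0,\tau_0+u)$ tends to $\rho_gu^+$ as $L\to\infty$. The limit is (3) for staggered sampling, which gives (b). ∎

Since $f$ is convex and nondecreasing, the right side of (8) is a nondecreasing supermodular function of $\mathcal G$. The feasible vectors $(\rho_gw_g)_g$ therefore form a contrapolymatroid. Moreover, $\rho_gw_g=\rho_gx_g-\alpha_g$ is affine in $\rho_g$. Finding periods that support given requirements under the IPQ is thus a convex feasibility problem in $\rho$.

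**Example 1.** For two groups, (8) consists of $\rho_gw_g\ge E_gf(\rho_g)$ for $g=1,2$ and
$$\rho_1w_1+\rho_2w_2\ \ge\ E_1f(\rho_1+\rho_2)+(E_2-E_1)f(\rho_2).$$
Testing each reliability level separately would miss the last term. It appears because a causal scheduler must protect group 1 before it knows whether a slowdown will continue.

### B. Comparison with classical policies

Say that a group *never overtakes* if none of its packets is sent ahead of a strictly earlier packet of another group. With two groups, one of them never overtakes under static priority, under EDF with any fixed relative deadlines, and under LWDF with any fixed weights.

**Corollary 2.** Consider the IPQ with staggered sampling. For every $\epsilon>0$, there are a two-group system and an achievable pair $(x,E)$ such that $(x,\epsilon E)$ cannot be achieved by policies in which one group never overtakes.

*Proof.* Take two groups with equal sizes and equal periods, so that $\rho_1=\rho_2=r<\mu/2$. Put $v=1+f(\mu/2)$ and $\Gamma=f(2r)/v$. By Lemma 1(ii), we can choose $r$ with $\Gamma>\max\{1,4/\epsilon\}$. Set $E=(1,\Gamma)$ and $w_g=2vE_g/r$. The three inequalities in Example 1 hold, so $(x,E)$ is achievable.

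Suppose that group $g$ never overtakes and has decay rate $E'$ at threshold $x_g$. Each packet of the other group is followed within time $o(n)$ by an arrival of group $g$, and is delivered before that packet. Hence both groups have decay rate $E'$ at threshold $x_g$. Applying (8) to both groups gives $E'f(2r)\le2rw_g$. Therefore $E'\le4E_g/\Gamma<\epsilon E_g$. ∎

## V. Comparison with Adaptive Sampling

An *adaptive scheme* decides causally when each source samples, which packets are discarded, and which are sent. This includes generate-at-will sources and the SPQ with arbitrarily short periods. We call $(x,E)$ *adaptively achievable* if, for every $\delta>0$ and all large $n$, some adaptive scheme satisfies
$$\Pr\big(\Delta_{g,i}(t)>n(x_g+\delta)\big)\le e^{-n(E_g-\delta)}\qquad\text{for all }g,i\text{ and }t\ge0.\tag{9}$$
Achievable pairs are adaptively achievable. Indeed, the event in (9) implies a peak-age violation for the first packet generated at or after $t-n(x_g+\delta)$.

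**Theorem 4.** Assume that $1/\Lambda'$ is concave on the interior of $\Theta$.

(i) If $(x,E)$ is adaptively achievable, then there are periods $p_g\in[2x_g/3,\,x_g]$ for which $(x,E/6)$ is achievable with staggered sampling, under both the IPQ and the SPQ.

(ii) For $\eta=1$, the pair $(x,E)$ is adaptively achievable if and only if $E\le\sup_{\theta\in\Theta}\{\theta x-\Lambda(\theta)\}$. In that case, $(x,E)$ itself is achievable with staggered sampling at a suitable period.

*Proof.* See Appendix E. ∎

The assumption holds for both distributions used in the simulations of [8]. For the exponential distribution with rate $\lambda$, we have $1/\Lambda'(\theta)=\lambda-\theta$. For retransmission over a channel with erasure probability $\varepsilon$, we have $1/\Lambda'(\theta)=1-\varepsilon e^{\theta}$.

## VI. Discussion and Numerical Results

We evaluate the formulas for a parameter set taken from [8]. There are three groups with $\alpha_g=1/3$ and thresholds $(8,14,25)$, and $V$ is exponential with mean $3$. Here $1/f(r)$ is the positive root $z$ of $1-e^{-z}=3rz$. The table gives the largest decay rate that can be guaranteed to all three groups.

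| Sampling | Periods | Largest common decay rate |
|---|---|---|
| Synchronous, IPQ or SPQ | $(5,10,20)$ | at most $0.156$ |
| Staggered, IPQ or SPQ | $(5,10,20)$ | $\approx0.993$ |
| Staggered, IPQ | $(3,6,12)$ | $\approx1.567$ |
| Any adaptive scheme | unrestricted | at most $1.641$ |

The first row follows from Corollary 1 with $\tau_1=\tau_2=\tau_3=5$. The next two are the minimum over nonempty $\mathcal G$ of $\sum_{g\in\mathcal G}\rho_gw_g/f(\rho(\mathcal G))$. The last follows from Theorem 4(ii) applied to the first group alone.

In this example, staggering raises the decay rate more than sixfold over every scheduler with synchronous arrivals. With shorter periods, periodic sampling comes within $5\%$ of the upper bound for adaptive schemes.

## VII. Conclusion

We determined the peak-age violation guarantees that causal schedulers can give to many periodic sources with i.i.d. light-tailed transmission times. The demand condition (3) is exact for the IPQ and for the SPQ with thresholds below twice the periods, and the MR policy attains it. Three questions remain open here: an explicit region for the SPQ with larger thresholds, the best constant in Theorem 4, and transmission times whose distribution depends on the group.

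## Appendix A: Proof of Lemma 1

(i) Since $V$ is non-constant, Jensen's inequality gives $R(\theta)<\mu$ on $\Theta$. Also $R(\theta)\to\mu$ as $\theta\downarrow0$. Hence $N(t,0)=\mu t$. The function
$$t\mapsto\sup_{\theta\in\Theta}R(\theta)(t-1/\theta)^+$$
is convex, vanishes for $t\le0$, has asymptotic slope $\mu$, and equals $N(t,1)$ for $t\ge0$. Let $M$ be the Stieltjes measure of its right derivative. Then (1) holds for $c=1$ and for $c=0$. For other $c$, use $N(t,c)=cN(t/c,1)$.

(ii) The properties of $R$ above show that $f(r)<\infty$ exactly when $r<\mu$. Identity (2) is immediate if $r=0$, or if $c=0$ and $r<\mu$. By homogeneity, it remains to treat $c=1$ and $r>0$.

If $R(\theta)\ge r$, then $N(t,1)\ge r(t-1/\theta)$. So the supremum in (2) is at most $f(r)$.

Conversely, let $0<v<f(r)$. By the definition of $f$, we have $\Lambda(r/v)>1/v$. The set $\mathcal C=\{(\theta,z):z\ge\Lambda(\theta^+)\}$ is convex, contains the origin, and is closed by Fatou's lemma. It does not contain $(r/v,1/v)$. By separation, there are $t$ and $y$ such that
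$$\theta t-zy\le1\ \text{ on }\mathcal C,\qquad (rt-y)/v>1 .$$
Letting $z\to\infty$ gives $y\ge0$, and letting $\theta\to-\infty$ gives $t\ge0$. The first inequality then yields $N(t,1)\le y$. Hence $rt-N(t,1)>v$, which proves (2).

Finally, (2) expresses $f$ as a supremum of nondecreasing affine functions, and $f(\mu)=\infty$. This gives the remaining claims. ∎

## Appendix B: Proof of Lemma 3

Take finitely many pairs $(g_j,s_j)$ and any $\tau_0\ge0$. Apply Lemma 2(iii) at time $\tau_0$ with deadlines $s_j+w_{g_j}$, and insert the resulting $\tau_g$ into (3). Summing over the groups that occur, we get
$$\sum_ga_g\Big(\tau_0,\max_{j:g_j=g}s_j\Big)\le\int\max_j\big(s_j+w_{g_j}-\tau_0-\beta E_{g_j}\big)^+M(d\beta).\tag{10}$$

Let $\beta_0$ be the smallest point in the support of $M$. For a single pair, (10) gives $a_g(s,s+\epsilon)\le N(w_g+\epsilon,E_g)$. For every $\epsilon>0$, the left side is positive for some $s$. By (1), this forces
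$$w_g\ge\beta_0E_g.\tag{11}$$

Now let $\mathcal S\ne\emptyset$ be as in the lemma, and put
$$m(\beta)=\max_{j\in\mathcal S}\big(s_j+w_{g_j}+\delta-t-\beta E_{g_j}\big).$$
The packets of batch $j$ arrive in $[(t-\delta)^+,s_j]$, an interval of length at most $T+\delta$. The number of live batches is bounded and $\kappa\to0$. Hence (10) with $\tau_0=(t-\delta)^+$ gives
$$q(\mathcal S)\le\int m(\beta)^+M(d\beta)+o(1),$$
uniformly over rounds and sets $\mathcal S$.

By (11), $m(\beta)\ge0$ whenever $\beta\le\beta_0+\delta/E_\eta$. Therefore
$$U(\mathcal S;t,c)\ge U(\mathcal S;t,0)=\int(m(\beta)+\delta)^+M(d\beta)\ge\int m(\beta)^+M(d\beta)+\delta\,M\big([0,\beta_0+\delta/E_\eta]\big).$$
The last term is a positive constant, so $F(\mathcal S)\le0$ for large $n$. ∎

## Appendix C: Proof of Theorem 1

Time is measured in units of $n$. If batch $j$ of group $g$ meets its deadline, each of its packets has delay less than $w_g+3\delta$, and so peak age less than $x_g+3\delta$. It suffices to bound the probability that a fixed batch $j$ is late.

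The busy period of $j$ starts at some multiple $s\le s_j$ of $\delta$. For each fixed $s$, the unscaled durations $V_1,V_2,\dots$ of the transmissions started at or after $s$ are i.i.d.

*Long busy periods.* By (4), we can choose $r$ and $\theta\in\Theta$ with $\rho([\eta])<r<R(\theta)$. For large $n$ and all $u\ge0$, at most $n(r(u+\delta)+1)$ packets are released in $[s,s+u]$. If a busy period starts at $s$ and lasts at least $u$, the first $\lfloor n(r(u+\delta)+1)\rfloor$ of the $V_l$ sum to at least $nu$. By the Chernoff bound, this has probability at most $e^{-n(b_1u-b_2)}$, where
$$b_1=\theta-r\Lambda(\theta)>0,\qquad b_2=(r\delta+1)\Lambda(\theta).$$
Take $T\ge(E_\eta+b_2)/b_1$, and sum over $s$ with $u=\max\{T,s_j-s\}$. The busy period of $j$ lasts longer than $T$ with probability $O(e^{-nE_\eta})$.

*Large costs.* If the busy period lasts at most $T$, there are at most $T/\delta+1$ choices for $s$, and there are at most $J=O(\sqrt n)$ rounds. By Lemma 4, batch $j$ can then be late only if the final cost is at least $E_g$.

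Fix $s$. Let $Z_l$ be the sum of the $l$-th block of $K$ terms of $V_1,V_2,\dots$, and let
$$\xi_l=\sup_{\theta\in\Theta\cup\{0\}}\{\theta Z_l-K\Lambda(\theta)\}.$$
The $\xi_l$ are i.i.d., and the final cost is at most $\frac1n\sum_{l\le J}\xi_l$.

For $z\ge0$, the event $\{\xi_l>z\}$ is the union over $\theta\in\Theta$ of the nested events $\{Z_l>(z+K\Lambda(\theta))/\theta\}$. Each has probability at most $e^{-z}$, so $\Pr(\xi_l>z)\le e^{-z}$. With $\gamma=1-n^{-1/2}$, it follows that $\mathbb E[e^{\gamma\xi_l}]\le1/(1-\gamma)=\sqrt n$. Hence
$$\Pr\Big(\sum_{l\le J}\xi_l\ge nE_g\Big)\le n^{J/2}e^{-\gamma nE_g}=\exp\{-nE_g+O(\sqrt n\log n)\}.$$
Adding the bounds proves the theorem for the IPQ. Remark 1 extends it to the SPQ. ∎

## Appendix D: Proof of Lemma 5

We use the following consequence of Cramér's theorem [20, Theorem 2.2.3]. For $v<v'$,
$$\liminf_{m\to\infty}\frac1m\log\Pr(V_1+\dots+V_m>mv)\ge-\sup_{\theta\ge0}\{\theta v'-\Lambda(\theta)\}.\tag{12}$$

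Put $c_h=(1-\sigma)(E_h-E_{h-1})$. By continuity of $N$, we can choose $\sigma\in(0,1)$, $t_h'>t_h$, and $y_h>N(t_h',c_h)$ such that $\sum_hy_h<y$.

Take $\eta+1$ independent sequences of i.i.d. copies of $V$. For $h\in[\eta]$, the $l$-th transmission started in $[n\tau_{h-1},n\tau_h)$ uses the $l$-th entry of sequence $h$. All other transmissions use the remaining sequence. Since the rule is causal, the system has the correct distribution.

Let $G_h$ be the event that the first $\lceil ny_h\rceil$ entries of sequence $h$ sum to more than $nt_h$. Let $G=\bigcap_hG_h$. Claim (i) is immediate.

On $G_h$, at most $\lceil ny_h\rceil$ transmissions start in $[n\tau_{h-1},n\tau_h)$. Allowing for one transmission already in progress, on $G$ there are at most $1+\sum_h\lceil ny_h\rceil$ deliveries in $(n\tau_0,n\tau_\eta]$. This is at most $ny$ for large $n$, which proves (ii).

The inequality $y_h>N(t_h',c_h)$ gives $\theta t_h'-y_h\Lambda(\theta)\le c_h$ for all $\theta\ge0$. By (12) with $v=t_h/y_h$ and $v'=t_h'/y_h$, we obtain $\Pr(G_h)\ge e^{-nc_h-o(n)}$. The event $H$ in (iii) does not depend on sequences $g+1,\dots,\eta$. Therefore
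$$\Pr(H\mid G)=\Pr(H\mid G_1\cap\dots\cap G_g)\le e^{n(1-\sigma)E_g+o(n)}\Pr(H).$$
This proves (iii) with $\epsilon=\sigma E_1/2$. The $o(n)$ term depends neither on the rule nor on $\tau_0$. ∎

## Appendix E: Proof of Theorem 4

Choose schemes that satisfy (9) with $\delta=\delta_n\to0$.

*Step 1 (Few sources can be fresh at once).* Let $r_g^{(n)}$ be $n^{-2}$ times the sum of $n_g$ and the expected number of group-$g$ deliveries in $[0,n^2]$. The elementary renewal theorem gives $\sum_gr_g^{(n)}\le\mu+o(1)$. Pass to a subsequence on which $r_g^{(n)}\to r_g$, so that $r([\eta])\le\mu$.

Let $X_g(s,u)$ be the number of sources of group $g$ whose age at time $ns$ is at most $nu$. Between consecutive deliveries, an age spends time at most $nu$ in $[0,nu]$. Hence
$$\frac1n\int_0^n\mathbb E[X_g(s,u)]\,ds\le nu\,r_g^{(n)}.\tag{13}$$
Taking $u=x_g+\delta_n$ and using (9) shows that $r_gx_g\ge\alpha_g$. Define
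$$\rho_g^0=\alpha_g/x_g,\qquad B_g=\min\{\alpha_g,\ r_gx_g-\alpha_g\}\ge0 .$$

*Step 2 (An outer bound).* Fix $0=\tau_0\le\dots\le\tau_\eta$, $\gamma>0$, and $y>\sum_gN(\tau_g-\tau_{g-1},E_g-E_{g-1})$. Put
$$x_g'=x_g+2\gamma,\qquad \ell_g=\lfloor\tau_g/x_g'\rfloor,\qquad u_g=(\ell_g+1)x_g'-\tau_g\in(0,x_g'].$$

For $s>0$, let $H_g$ be the event that some age in group $g$ exceeds $nx_g'$ during $[ns,n(s+\tau_g)]$. Such an age exceeds $n(x_g+\gamma)$ at the preceding point of the grid $ns,\,n(s+\gamma),\dots$. By (9), $\Pr(H_g)\le O(n)e^{-n(E_g-\delta_n)}$.

Suppose that $H_g$ does not occur. Consider a source of group $g$ with age $nv>0$ at time $ns$ and with $k$ deliveries in $(ns,n(s+\tau_g)]$. Then $v+\tau_g\le(k+1)x_g'$. So $k\ge\ell_g$, and $k\ge\ell_g+1$ if $v>u_g$. The group therefore receives at least
$$Y_g(s)=n_g(\ell_g+1)-X_g(s,u_g)\ge n_g\ell_g$$
deliveries in this interval.

Apply Lemma 5 with starting time $s$. Given $G$, the event $\bigcup_gH_g$ has probability $o(1)$, and outside it $\sum_gY_g(s)\le ny$. The variables $Y_g(s)$ are $O(n)$ and independent of $G$. Consequently, uniformly in $s$,
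$$\sum_g\mathbb E[Y_g(s)]\le ny+o(n).\tag{14}$$

Average (14) over $s\in(0,n]$. Using (13) and $X_g\le n_g$, and letting $n\to\infty$, we get
$$\sum_g\big[\alpha_g(\ell_g+1)-\min\{\alpha_g,r_gu_g\}\big]\le y .$$
Each bracket is nonnegative. Since $\ell_g+1=(\tau_g+u_g)/x_g'$ and $u_g\le x_g'$, it is also at least
$$\alpha_g\tau_g/x_g'-\min\{\alpha_g,\ r_gx_g'-\alpha_g\}.$$
Let $\gamma\to0$, and let $y$ decrease to its lower limit. This gives
$$\sum_g(\rho_g^0\tau_g-B_g)^+\le\sum_gN(\tau_g-\tau_{g-1},E_g-E_{g-1}).$$
By Lemma 6,
$$B(\mathcal G)\ge\int_0^\infty f\big(\rho^0(\mathcal G_c)\big)\,dc\qquad\text{for all }\mathcal G\subseteq[\eta].\tag{15}$$

*Step 3 (Choice of periods).* By the Cauchy–Schwarz inequality,
$$R(\theta)=\Big(\int_0^1\Lambda'(u\theta)\,du\Big)^{-1}=\min_{\chi:\,\int_0^1\chi=1}\int_0^1\frac{\chi(u)^2}{\Lambda'(u\theta)}\,du .$$
So $R$ is a minimum of concave functions and is concave. As $R(0+)=\mu$, we have $R(\theta/2)\ge(\mu+R(\theta))/2$.

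Set $\rho_g=(\alpha_g+B_g/2)/x_g$ and $p_g=\alpha_g/\rho_g$. Then $p_g\in[2x_g/3,\,x_g]$, and
$$\rho_gw_g=B_g/2,\qquad \rho_g\le\tfrac32\rho_g^0,\qquad \rho_g\le\tfrac12(\rho_g^0+r_g).$$

Let $\mathcal H\subseteq[\eta]$, and let $\theta\in\Theta$ satisfy $R(\theta)\ge\rho^0(\mathcal H)$. Then
$$R(\theta/2)\ge\tfrac12\big(\mu+\rho^0(\mathcal H)\big)\ge\rho(\mathcal H),$$
so $f(\rho(\mathcal H))\le2\rho(\mathcal H)/\theta\le3\rho^0(\mathcal H)/\theta$. Taking the infimum over $\theta$ gives $f(\rho(\mathcal H))\le3f(\rho^0(\mathcal H))$. With (15), this yields
$$\sum_{g\in\mathcal G}\rho_gw_g=\tfrac12B(\mathcal G)\ge\frac16\int_0^\infty f\big(\rho(\mathcal G_c)\big)\,dc .$$
This is (8) for the decay rates $E/6$. Lemma 6 and Theorem 1 now give part (i).

*Step 4 (One group).* Let $\eta=1$, and take $\tau_1=x_1'$ in Step 2. Then $Y_1(s)\ge n$, so (14) gives $y\ge1$. Passing to the limit in $y$ and $\gamma$, we obtain $N(x,E)\ge1$.

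The function $1/\Lambda'$ is positive, concave, and strictly decreasing, so $\Theta$ is bounded. Since $\Lambda$ is lower semicontinuous, the supremum defining $N(x,E)$ is attained. Thus some $\theta\in\Theta$ satisfies $\theta x-\Lambda(\theta)\ge E$.

Conversely, suppose that $0<E\le\sup_{\theta\in\Theta}\{\theta x-\Lambda(\theta)\}$. This supremum is attained for the same reason, say at $\theta$. Take $p=\Lambda(\theta)/\theta$. Then $\rho=R(\theta)$, and
$$\rho w=\rho\,\frac{\theta x-\Lambda(\theta)}{\theta}\ge\frac{E\rho}{\theta}\ge Ef(\rho).$$
This is (8), so $(x,E)$ is achievable with staggered sampling. ∎
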